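\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\dK}{d_{\mathrm{K}}}

\title{A Short Proof of Near Optimality in Fair Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt, Price and Srebro proved that a score close to the Bayes optimal
regressor can be post-processed into a nearly optimal predictor satisfying
equalized odds or equal opportunity. We give a short, self-contained proof. In
each group we threshold the score once and apply an explicit affine map. The
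groups are treated independently, and the same construction serves both
criteria.

The proof covers any finite number of groups. For losses in $[0,1]$ it gives
the optimal constant $1$ in place of $2\sqrt2$.
\end{abstract}

\section{Introduction}

A decision maker who must meet a non-discrimination requirement often already
has a trained score. It is much cheaper to adjust the decisions made from this
score than to train a new model, and it is natural to ask how much accuracy
this shortcut gives up. The near optimality theorem of Hardt, Price and
Srebro~\cite[Theorem~5.6]{HPS} gives an answer for their two criteria,
equalized odds and equal opportunity. If the score is at conditional Kolmogorov
distance $\delta$ from the Bayes optimal regressor, then some fair
post-processing of it has loss within $2\sqrt2\,\delta$ of the best fair
predictor that sees all the features.

The difficulty is that fairness is an exact constraint. An inaccurate score
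disturbs the error rates of different groups by different amounts, and the
original proof uses a construction in the plane to bring them back into
agreement.

In this paper, we fix the new rates in advance. Every group gives up the full
amount $\delta$ in both its false positive rate $\alpha$ and its true positive
rate $\beta$:
\[
(\alpha,\beta)\longmapsto(\alpha+\delta,\ \beta-\delta),
\]
with a truncation when this would be worse than a coin toss. Rates that were
equal remain equal, and the cost can be read off directly. All that remains is
to attain the shifted rates within a single group.

\subsection{Summary of our contributions}

\begin{itemize}
\item We attain the shifted rates by an explicit rule
(Lemma~\ref{lem:shift}). This is our only lemma, and it involves neither a loss
function nor a fairness constraint.
\item We deduce near optimality for both criteria at once
(Theorem~\ref{thm:main}). Scores may have atoms, and the loss need not favor
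correct predictions. The optimality of post-processing the Bayes regressor,
an ingredient of the original proof, becomes a special case.
\item We observe that the resulting constant is optimal
(Section~\ref{sec:constant}).
\end{itemize}

\section{Predictors, rates and scores}

The notions in this section are those of~\cite{HPS}. We have features $X$, a
target $Y\in\{0,1\}$, and a protected attribute $A$ with finitely many values.
We assume $\pi_{ay}=\Pr\{A=a,Y=y\}>0$ for all $a,y$, so that the conditional
probabilities below are defined.

\begin{definition}[Derived predictor]
A binary predictor $Z$ is \emph{derived from} $(W,A)$ if it equals $1$ with
probability $f(W,A)$, using independent randomness, for some measurable $f$
with values in $[0,1]$.
\end{definition}

\begin{definition}[Fairness criteria]
The false and true positive rates of $Z$ in group $a$ are
\[
\alpha_a(Z)=\Pr\{Z=1\mid A=a,Y=0\},\qquad
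\beta_a(Z)=\Pr\{Z=1\mid A=a,Y=1\}.
\]
\emph{Equal opportunity} holds if $\beta_a(Z)$ is the same for all $a$.
\emph{Equalized odds} holds if this is also true of $\alpha_a(Z)$.
\end{definition}

Given a loss $\ell\colon\{0,1\}^2\to\mathbb{R}$ and one of these criteria, an
\emph{optimal} predictor minimizes $\E\ell(Z,Y)$ among all $Z$ that are derived
from $(X,A)$ and satisfy the criterion. The \emph{Bayes optimal regressor} is
$R^*=\E[Y\mid X,A]$.

\begin{definition}[Conditional Kolmogorov distance]
For a random variable $\Rhat\in[0,1]$, let
\[
\dK(\Rhat,R^*)=\max_{a,y}\,\sup_t\,
\bigl|\Pr\{\Rhat>t\mid A=a,Y=y\}-\Pr\{R^*>t\mid A=a,Y=y\}\bigr|.
\]
\end{definition}

The supremum is the same over $t\in[0,1]$ as over $t\in\mathbb{R}$. Taking
limits from the left shows that $\dK$ also bounds these differences when
``$>t$'' is replaced by ``$\ge t$''.

\section{Comparison with related work}

The only earlier proof of the theorem that we know is the original
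one~\cite{HPS}. It first shows, by resampling the features, that an optimal
fair predictor can be derived from $(R^*,A)$. It locates this predictor in the
intersection of the convex hulls of two ROC curves, which tacitly uses the
optimality of threshold rules. It then perturbs the curves, picks a nearby
point for each group, and finds a common point by intersecting two line
segments. Euclidean estimates and Cauchy--Schwarz bound the loss. The segments
need not meet (take $q_0=(0.2,0.7)$ and $q_1=(0.3,0.6)$ in their notation), so
a complete version needs some further, easy cases. Equal opportunity is left
as an analogous argument.

We keep their idea of applying the same threshold to both scores, and we prove
the required optimality of thresholds in one line. We need no resampling, no
description of the feasible regions, no step that reconciles the groups, and no
second argument for equal opportunity. The better constant is a by-product of
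bounding the two rates separately.

The individual tools are known. Inequality~\eqref{eq:np} is the argument of
Neyman and Pearson~\cite{NP}, whose lemma Zeng, Dobriban and Cheng~\cite{ZDC}
use to characterize optimal fair classifiers. Our affine map amounts to mixing
a predictor with a coin. Such mixing appears in~\cite[Section~4]{HPS}, and
Jiang and Dobriban~\cite{JD} give closed-form weights for reaching prescribed
rates. Comparing tests up to a common allowance in both error probabilities is
familiar from the comparison of statistical experiments; see
Torgersen~\cite{Tor}. Our contribution is the observation that using up this
allowance exactly makes fairness automatic.

Among related bounds, Woodworth et al.~\cite{WGOS} show that a binary predictor
violating equalized odds by $\varepsilon$ can be corrected at an additional
$0$-$1$ loss of $\varepsilon$. Our argument needs no such correction step. Xian
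and Zhao~\cite{XZ} treat more general post-processing problems by linear
programming duality, and bound the excess risk using $L^1$ error. None of the
results mentioned in this section is assumed below.

\section{Achieving the shifted rates}

\begin{lemma}[Shift]\label{lem:shift}
Let $\Rhat\in[0,1]$ be a random variable and $\delta=\dK(\Rhat,R^*)$. For every
$Z$ derived from $(X,A)$ there is a $\Yhat$ derived from $(\Rhat,A)$ such that,
for all $a$,
\begin{equation}\label{eq:shift}
\beta_a(\Yhat)=\max\{\beta_a(Z)-\delta,\ 0\},\qquad
\alpha_a(\Yhat)=\min\{\alpha_a(Z)+\delta,\ \beta_a(\Yhat)\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $a$ and condition on $A=a$ throughout. Write $\alpha,\beta$ for the rates
of $Z$, and $\alpha',\beta'$ for the rates required by~\eqref{eq:shift}. We need
a function $g\colon[0,1]\to[0,1]$ such that $g(\Rhat)$ has mean $\alpha'$ given
$Y=0$ and mean $\beta'$ given $Y=1$. If $\alpha'=\beta'$, a constant will do.
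Otherwise $\alpha'=\alpha+\delta<\beta-\delta=\beta'$.

\emph{Threshold.} Let $F=\Pr\{Z=1\mid X\}$. Choose a quantile $t\in[0,1]$ with
$\Pr\{R^*>t\}\le\E F\le\Pr\{R^*\ge t\}$. Then for some convex combination
$h(r)$ of $\ind\{r>t\}$ and $\ind\{r\ge t\}$, the difference $D=h(R^*)-F$ has
mean zero. It is a function of $X$, nonnegative where $R^*>t$ and nonpositive
where $R^*<t$. Hence
\begin{equation}\label{eq:np}
-\E[D(1-Y)]=\E[DY]=\E[DR^*]=\E[D(R^*-t)]\ge0.
\end{equation}
That is, $h(R^*)$ has mean at most $\alpha$ given $Y=0$, and at least $\beta$
given $Y=1$. By the definition of $\dK$, replacing $R^*$ with $\Rhat$ moves
each mean by at most $\delta$, so
\[
u:=\E[h(\Rhat)\mid Y=0]\ \le\ \alpha'\ <\ \beta'\ \le\
\E[h(\Rhat)\mid Y=1]=:v.
\]

\emph{Rescale.} Put $\lambda=(\beta'-\alpha')/(v-u)\in(0,1]$ and
\[
g=\alpha'+\lambda(h-u)=\beta'+\lambda(h-v).
\]
The first expression gives $\E[g(\Rhat)\mid Y=0]=\alpha'$ and
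$g\ge\alpha'-u\ge0$. The second gives $\E[g(\Rhat)\mid Y=1]=\beta'$ and
$g\le\beta'+1-v\le1$.
\end{proof}

\section{Near optimality}

We measure the scale of the loss by
\[
L=\E\,|c_Y|,\qquad\text{where }c_y=\ell(1,y)-\ell(0,y).
\]
In particular, $L\le1$ if $\ell$ takes values in $[0,1]$.

\begin{theorem}[Near optimality]\label{thm:main}
Fix either equalized odds or equal opportunity. For every loss $\ell$ and every
random variable $\Rhat\in[0,1]$, there are an optimal predictor $Y^*$ and a
predictor $\Yhat$ derived from $(\Rhat,A)$, both satisfying the criterion, with
\[
\E\ell(\Yhat,Y)\le\E\ell(Y^*,Y)+L\cdot\dK(\Rhat,R^*).
\]
\end{theorem}

\begin{proof}
Every binary predictor $Z$ has
\begin{equation}\label{eq:loss}
\E\ell(Z,Y)=\E\ell(0,Y)
+\sum_a\bigl(\pi_{a0}\,c_0\,\alpha_a(Z)+\pi_{a1}\,c_1\,\beta_a(Z)\bigr).
\end{equation}
We may assume $c_0\ge0$. Otherwise, replace $\ell(z,y)$ by $\ell(1-z,y)$ and
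each predictor $Z$ by $1-Z$. This preserves expected losses, $L$, derivedness
and both criteria.

An optimal $Y^*$ exists by compactness. Indeed, the rates are continuous linear
functionals of the acceptance probability $f$, viewed in $L^2$ of the law of
$(X,A)$. The fair $f$ with $0\le f\le1$ thus form a nonempty, bounded, closed,
convex set. Such a set is weakly compact, so~\eqref{eq:loss} attains its
minimum there.

Apply Lemma~\ref{lem:shift} to $Z=Y^*$. By~\eqref{eq:shift}, equal true positive
rates remain equal, and equal pairs of rates remain equal. So $\Yhat$ satisfies
the criterion. Each $\alpha_a$ increases by at most $\delta$, and each
$\beta_a$ changes by at most $\delta$. Therefore~\eqref{eq:loss} increases by
at most $\delta\sum_a(\pi_{a0}c_0+\pi_{a1}|c_1|)=L\delta$.
\end{proof}

Taking $\Rhat=R^*$ recovers~\cite[Corollary~5.3]{HPS}.

\begin{corollary}
For either criterion, some optimal predictor is derived from $(R^*,A)$.
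\end{corollary}

\subsection{The constant}\label{sec:constant}

Theorem~5.6 of~\cite{HPS} is stated for a ``bounded'' loss. Its proof uses this
to mean $\|w\|_2\le\sqrt2$, where $w$ is the vector of coefficients of the two
rates in the expected loss. By~\eqref{eq:loss},
$w=(\Pr\{Y=0\}\,c_0,\ \Pr\{Y=1\}\,c_1)$, and so
\[
L=\|w\|_1\le\sqrt2\,\|w\|_2\le2<2\sqrt2.
\]
We also have $L\le2$ if ``bounded'' is read as $|\ell|\le1$. Thus
Theorem~\ref{thm:main} contains the original statement.

The constant $1$ for losses in $[0,1]$ cannot be lowered. Let $A$ and $Y$ be
independent uniform bits, and let $\Rhat$ be $Y$ flipped independently with
probability $\delta\le1/2$. Take $X=(Y,\Rhat)$ and the $0$-$1$ loss. Then
$R^*=Y$ and $\dK(\Rhat,R^*)=\delta$, and $Y^*=Y$ satisfies both criteria with
zero loss. Given $(\Rhat,A)$, each value of $Y$ has probability at least
$\delta$, so every predictor derived from $(\Rhat,A)$ has loss at least
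$\delta$. Scaling the loss in this example also shows that no absolute constant
is possible without some normalization of $\ell$.

\section{Conclusions}

Near optimality follows from one fact about a single group: an approximate
score can reproduce the rates of any predictor exactly, after a fixed shift. We
close with two remarks on its scope.

\paragraph{The construction is a witness.}
Our rule depends on $Y^*$ and $\delta$, which a practitioner does not know. Its
role is to show that a good derived predictor exists. The best fair predictor
derived from $(\Rhat,A)$ does at least as well, and finding it requires only
the joint distribution of $(\Rhat,A,Y)$.

\paragraph{Approximate fairness.}
The map~\eqref{eq:shift} increases neither the gap between two true positive
rates nor the maximum-norm distance between two pairs of rates. The same proof
therefore applies when either criterion is relaxed to allow a fixed additive
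gap between groups.

\end{document}
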